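\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hc}{\mathcal H}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\nats}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Optimal Reduction from Nonstationary\\ Mixing Processes to I.I.D.\ Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from nonstationary $\beta$-mixing processes in the general learning setting, assuming only that the function class can be learned from i.i.d.\ data. We show that any i.i.d.\ learner, run on a bootstrap resample of points spaced $k$ steps apart, pays only $O(\beta_k)$ for the dependence. The classical blocking argument pays $\beta_k$ for each point. The resulting bound is optimal up to constants, for every sequence of mixing coefficients and every drift budget. In particular, for i.i.d.\ rate $n^{-a}$, mixing rate $k^{-r}$ and total drift $T^{\alpha}$, the cumulative excess risk under the marginal distributions has order exactly $T^{1-(1-\alpha)/(1+1/a+1/r)}$ for the worst class. The same upper bound holds for the prediction loss, with no knowledge of $a$, $r$ or $\alpha$. It is essential that the learner's output lie in the class. We give a PAC learnable multiclass problem on which every method makes linearly many mistakes, although the data are independent and the drift, measured by discrepancy, is zero.
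\end{abstract}

\section{Introduction}

A learner observes a stream $Z_1,Z_2,\ldots$. Before each point arrives, it selects a function from a class $\F$, and the value of that function at the point is its loss. This is the general learning setting of Vapnik \cite{vapnik}, which includes classification, regression and stochastic optimization. Hanneke and Yang \cite{hy} studied it for streams that are $\beta$-mixing and whose marginal distributions drift. For VC subgraph classes they proved a sublinear bound on the cumulative excess risk. They asked whether their rate is optimal, and called for lower bounds. Behind these questions is a more basic one: \emph{if a problem can be learned from i.i.d.\ data at a given rate, how much can dependence and drift slow it down?}

One line of work obtains rates through uniform convergence. It covers stationary mixing processes \cite{yu,ay,dmr,kv,dm}, independent data with drift \cite{bl,mm,mu}, and the two together \cite{km,hy,bn}. In the general learning setting, however, learnability does not imply uniform convergence \cite{ssss}. A second line assumes more of the learner, namely uniform stability \cite{mr} or a regret bound against arbitrary sequences \cite{ad}. A good i.i.d.\ learner need not have either property.

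For an arbitrary learner, the standard tool is blocking \cite{yu,kv}. One keeps $n$ points spaced $k$ steps apart and replaces their joint law by a product, at a cost of about $n\beta_k$. This term appears in the bound of \cite{hy}, and a condition of the same form determines the block length in \cite{bn}. It forces the spacing to grow with the sample size. If $\beta_k\asymp k^{-r}$ and accuracy $\eps$ requires $n$ i.i.d.\ points, then blocking requires $n^{1+1/r}\eps^{-1/r}$ stationary observations.

When the learner is run directly on the spaced points, the factor $n$ is real. Under any i.i.d.\ law, the probability that a sample of size $n$ has ties, all of them between adjacent entries, is at most $2/n$. A good learner may therefore behave arbitrarily on such samples. Yet they are typical for an atomless sample in which each of $n/2$ disjoint adjacent pairs is independently tied with probability $\beta\gg 1/n$.

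We show that one additional step removes the factor $n$ for every learner: draw the input \emph{with replacement} from twice as many spaced points. For polynomial learning rates, the number of observations falls to $O(n\eps^{-1/r})$. The same argument handles drift measured by discrepancy, which permits the marginals to be far apart in total variation. We then show that no further improvement follows from the i.i.d.\ rate alone.

The resampling scheme is the $m$-out-of-$n$ bootstrap \cite{bgz}. The idea of running a learner on an empirical distribution in order to control the empirical optimum is due to Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{ssss}. Their subsample is much smaller than the sample, which costs a polynomial in the rate. The new step here is a recursion that allows a constant fraction of the sample to be used, and that only ever decouples one point from the others.

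\subsection{Definitions and Summary of Main Results}

Let $\F$ be a nonempty class of measurable functions $f:\Z\to[0,1]$, and write $Pf=\int f\,dP$. As in \cite{hy}, we assume that the quantities appearing in the proofs are measurable. This holds when $\F$ is countable and the learners are measurable maps. Learners may use randomness independent of the data.

Our only assumption on $\F$ is that there are a learner $A=(A_n)_{n\ge0}$, with $A_n:\Z^n\to\F$, and numbers $1=\eps_0\ge\eps_1\ge\cdots$ such that, for every distribution $P$,
\begin{equation}\label{eq:iid}
\E_{X\sim P^n}\big[P A_n(X)\big]-\inf_{f\in\F}Pf\le\eps_n .
\end{equation}
Put $\bar\eps_0=1$ and $\bar\eps_n=\frac1n\sum_{i=0}^{n-1}\eps_i$. The main case of interest is
\begin{equation}\label{eq:poly}
\eps_n\le c\,(n+1)^{-a}\quad\text{for all }n,\qquad\text{where } c\ge1,\ a\in(0,1/2].
\end{equation}
VC subgraph classes satisfy this with $a=1/2$.

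Let $P_t$ be the law of $Z_t$. Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$ for the total variation distance. Following \cite{mm,hy}, we measure drift by the discrepancy:
\[
\rho(P,Q)=\sup_{f\in\F}|Pf-Qf|\le\|P-Q\|,\qquad V_T=\sum_{t=2}^T\rho(P_t,P_{t-1}).
\]
For random elements $X,Y$, let $\beta(X;Y)=\|\P_{(X,Y)}-\P_X\times\P_Y\|$. The mixing coefficients are
\[
\beta_k=\sup_{\ell\ge1}\beta\big((Z_s)_{s\le\ell};(Z_s)_{s\ge\ell+k}\big),\qquad k\ge1 .
\]

A method chooses $\hat f_t\in\F$ using $Z_1,\ldots,Z_{t-1}$. With dependent data there are two natural versions of its cumulative excess risk:
\[
R_T=\sum_{t=1}^T\Big(\E[\hat f_t(Z_t)]-\inf_{f\in\F}P_tf\Big),\qquad
R_T^\circ=\sum_{t=1}^T\Big(\E[P_t\hat f_t]-\inf_{f\in\F}P_tf\Big).
\]
The first is the criterion of \cite{hy}. The second is the usual statistical risk, on a fresh point from the current marginal. They coincide for product processes. If $\hat f_t$ uses only $(Z_s)_{s\le t-k}$, as our basic method does, then
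\begin{equation}\label{eq:gap}
|R_T-R_T^\circ|\le T\beta_k .
\end{equation}

The method has parameters $n,k\in\nats$. At time $t$, let $n_t=\min\{n,\lfloor(t-1)/(2k)\rfloor\}$, draw $I_1,\ldots,I_{n_t}$ independently and uniformly from $\{1,\ldots,2n_t\}$, and output
\begin{equation}\label{eq:method}
\hat f_t=A_{n_t}\big(Z_{t-I_1k},\ldots,Z_{t-I_{n_t}k}\big).
\end{equation}
This takes one call to $A$ and no other access to $\F$. To state the rate, for a sequence $b=(b_k)_{k\ge1}$ define
\[
\Psi_a(T,V,b)=\min_{n,k\in\nats:\ nk\le T}\big(Tn^{-a}+Tb_k+nkV\big).
\]

\begin{theorem}\label{thm:upper}
Suppose \eqref{eq:iid} holds. For every process and all $n,k,T$, the method \eqref{eq:method} satisfies
\begin{equation}\label{eq:main}
\max\{R_T,R_T^\circ\}\le 6\sum_{t=1}^T\bar\eps_{n_t}+19\,T\beta_k+12\,nkV_T .
\end{equation}
Under \eqref{eq:poly}, a suitable choice of $n,k$ makes this at most $84c\,\Psi_a(T,V_T,\beta)$. Moreover, there is a method depending only on $A$ such that, under \eqref{eq:poly}, for every process and every $T$,
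\[
R_T\le 84c\,\Psi_a(T,V_T,\beta)+3\sqrt T\ln(2T).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For each $a\in(0,1/2]$ there is a countable class $\F$, satisfying \eqref{eq:iid} and \eqref{eq:poly} with a universal constant $c$, that has the following property. For every $T$, every $V\in[0,T]$, every sequence $b$ in $[0,1]$ and every method, some process has $\beta_k\le b_k$ for all $k$, has $\sum_{t=2}^T\|P_t-P_{t-1}\|\le V$, and yields
\[
R_T^\circ\ge\Psi_a(T,V,b)/2688 .
\]
\end{theorem}

Thus $\Psi_a$ is, up to constants, the worst-case minimax value of $R_T^\circ$ among problems with i.i.d.\ rate $n^{-a}$. For $b_k=k^{-r}$ and $\alpha\in[0,1)$, balancing the terms gives
\begin{equation}\label{eq:rates}
\Psi_a(T,T^\alpha,b)\asymp T^{\,1-\frac{1-\alpha}{1+1/a+1/r}},\qquad
\Psi_a(T,0,b)\asymp T^{\,1-\frac{1}{1/a+1/r}} .
\end{equation}
For $a=1/2$, the first rate is $T^{1-(1-\alpha)r/(1+3r)}$. It improves the rate $T^{1-(1-\alpha)r/(3+3r)}$ of \cite{hy} while dropping the VC assumption. The second is $T^{(1+r)/(1+2r)}$, in place of the blocking rate $T^{(3+r)/(3+2r)}$ of \cite{kv,hy}.

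Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems. Section~\ref{sec:improper} treats learners whose output may lie outside $\F$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We begin with a standard consequence of the definition of $\beta_k$.

\begin{lemma}\label{lem:twosided}
For all $t,k\in\nats$, we have $\beta\big(Z_t;(Z_s)_{|s-t|\ge k}\big)\le3\beta_k$.
\end{lemma}

\begin{proof}
Let $X=(Z_s)_{s\le t-k}$ and $Y=(Z_s)_{s\ge t+k}$. Up to the order of coordinates, consecutive laws in the list
\[
\P_{(X,Z_t,Y)},\qquad \P_X\times\P_{(Z_t,Y)},\qquad \P_X\times P_t\times\P_Y,\qquad \P_{(X,Y)}\times P_t
\]
are within $\beta_k$ of each other.
\end{proof}

The next lemma is the core of the argument. It makes no reference to time, so it applies to any sample in which a typical point is nearly independent of the rest.

\begin{lemma}\label{lem:resample}
Let $W_1,\ldots,W_{2n}$ be $\Z$-valued random variables with an arbitrary joint law and marginals $Q_i$, and let $P$ be any distribution. Define
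\[
e_i=\beta\big(W_i;(W_j)_{j\ne i}\big)+\rho(Q_i,P),\qquad \bar e=\frac1{2n}\sum_{i=1}^{2n}e_i .
\]
Let $\hat f=A_n(W_{I_1},\ldots,W_{I_n})$, where the $I_j$ are uniform on $\{1,\ldots,2n\}$ and independent of each other and of the data. Then
\[
\E[P\hat f]-\inf_{f\in\F}Pf\le6\bar\eps_n+6\bar e .
\]
\end{lemma}

The learner must do well on all $2n$ points, although it is shown at most half of them. The remaining points act as a test set. The danger is that it compensates for a poor result on these by overfitting the points it has seen. We bound the possible gain from overfitting by applying the same reasoning to those points.

\begin{proof}
Let $\nu=\inf_{f\in\F}Pf$. For $0\le s\le2n$, let $S$ be a uniformly random $s$-element subset of $\{1,\ldots,2n\}$, independent of the data, and put
\[
g_s=\E\sup_{f\in\F}\sum_{i\in S}\big(\nu-f(W_i)\big).
\]
In particular $g_0=0$.

Fix $s\ge1$ and let $m=\lfloor s/2\rfloor$. Draw $m$ indices uniformly with replacement from $S$. Let $S'$ be the set of indices drawn, and let $h$ be the output of $A_m$ on the corresponding sequence of $m$ points. Given $S$ and the data, this sequence is i.i.d.\ from $\frac1s\sum_{i\in S}\delta_{W_i}$. Hence \eqref{eq:iid} gives
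\begin{equation}\label{eq:emp}
g_s\le s\eps_m+\E\sum_{i\in S'}\big(\nu-h(W_i)\big)+\E\sum_{i\in S\setminus S'}\big(\nu-h(W_i)\big).
\end{equation}

Given its size, $S'$ is a uniformly random subset of $\{1,\ldots,2n\}$, independent of the data. Since $h\in\F$ and $|S'|\le m$, the first expectation in \eqref{eq:emp} is at most $\max_{j\le m}g_j$.

For the second, condition on $S$, the drawn indices and the learner's randomness. This does not change the law of the data. For $i\notin S'$, the function $h$ is then determined by $(W_j)_{j\ne i}$. Replacing $W_i$ by an independent copy, and then replacing $Q_i$ by $P$, shows that the conditional mean of $h(W_i)$ is at least that of $Ph-e_i$. Now $|S\setminus S'|\ge s/2$, $Ph-\nu\ge0$, and $\E\sum_{i\in S}e_i=s\bar e$. So the second expectation in \eqref{eq:emp} is at most $s\bar e-\frac s2\E[Ph-\nu]$. We obtain
\begin{equation}\label{eq:key}
g_s+\frac s2\,\E[Ph-\nu]\ \le\ s\big(\eps_{\lfloor s/2\rfloor}+\bar e\big)+\max_{j\le\lfloor s/2\rfloor}g_j .
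\end{equation}

We use \eqref{eq:key} twice. First, let $G(s)=2\sum_{j=1}^s(\eps_{\lfloor j/2\rfloor}+\bar e)$. This function is nondecreasing, and monotonicity of the $\eps_j$ gives
\[
G(s)-G(\lfloor s/2\rfloor)\ge s\big(\eps_{\lfloor s/2\rfloor}+\bar e\big).
\]
Dropping the nonnegative second term on the left of \eqref{eq:key}, we get $g_s\le G(s)$ by induction. Therefore
\[
\max_{j\le n}g_j\le G(n)\le4n\bar\eps_n+2n\bar e .
\]

Second, take $s=2n$, so that $h$ has the law of $\hat f$. We have
\[
g_{2n}\ge\sup_{f\in\F}\sum_{i=1}^{2n}(\nu-Q_if)\ge-2n\bar e .
\]
Substituting both bounds in \eqref{eq:key} yields
\[
n\,\E[P\hat f-\nu]\le2n(\eps_n+\bar e)+(4n\bar\eps_n+2n\bar e)+2n\bar e\le6n(\bar\eps_n+\bar e).\qedhere
\]
\end{proof}

To select $n$ and $k$ we use a well-known guarantee for exponential weights (see \cite{cbl}). Appendix~\ref{app} proves the version we need.

\begin{lemma}\label{lem:hedge}
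Let $(p_i)$ be positive weights summing to one on a countable set. Let $\ell_{t,i}\in[0,1]$ be arbitrary, and put $L_{t,i}=\sum_{s\le t}\ell_{s,i}$. If $w_t$ is the probability vector with $w_{t,i}\propto p_i\exp(-L_{t-1,i}/\sqrt t)$, then for all $T$ and $i$,
\[
\sum_{t=1}^T\sum_jw_{t,j}\ell_{t,j}\le L_{T,i}+\sqrt T\Big(\ln\frac1{p_i}+\frac14\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $t$ with $n_t\ge1$, and apply Lemma~\ref{lem:resample} with $P=P_t$ and $W_i=Z_{t-ik}$ for $i\le 2n_t$. By Lemma~\ref{lem:twosided} and the triangle inequality for $\rho$,
\[
\E[P_t\hat f_t]-\inf_{f\in\F}P_tf\le6\bar\eps_{n_t}+18\beta_k+6\sum_{q=t-2n_tk+1}^t\rho(P_q,P_{q-1}).
\]
This holds trivially when $n_t=0$. When we sum over $t\le T$, each $q$ occurs at most $2nk$ times. Together with \eqref{eq:gap}, this proves \eqref{eq:main}.

Now assume \eqref{eq:poly}. Then $\bar\eps_i\le2c\,i^{-a}$ for $i\ge1$, and $\bar\eps_i\le3c(i+1)^{-a}$ for $i\ge0$. Each value $i<n$ is taken by $n_t$ at most $2k$ times. So if $nk\le T$,
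\[
\sum_{t=1}^T\bar\eps_{n_t}\le2cTn^{-a}+6ck\sum_{i=1}^ni^{-a}\le2cTn^{-a}+12c\,kn^{1-a}\le14c\,Tn^{-a}.
\]
The pair $(n,k)$ attaining $\Psi_a(T,V_T,\beta)$ gives the second claim.

For the last claim, regard each pair $(n,k)$ as an expert that runs \eqref{eq:method}, and give it weight $p_{(n,k)}=1/(n(n+1)k(k+1))$. Its loss at time $t$ is the value of its function at $Z_t$. At each time, follow an expert drawn from $w_t$. Lemma~\ref{lem:hedge} holds on every sample path, and $\ln(1/p_{(n,k)})\le2\ln(2T)$ whenever $nk\le T$. Taking expectations completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The class consists of one safe function and many risky ones. A risky function improves slightly on the safe one, provided it fits nearly all of the distribution. An i.i.d.\ learner can ignore it until the sample is large enough to test it. The hard process delivers the rare points needed for that test in long runs of duplicates. The use of a safe function to make a rich class learnable goes back to examples discussed in \cite{ssss}.

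\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $j\ge1$, let $\gamma_j=2^{-j}$ and $D_j=\lceil\gamma_j^{1-1/a}\rceil\ge2^j$. The space $\Z$ consists of points $\star_j$ and triples $(j,i,y)$ with $1\le i\le D_j$ and $y\in\{-1,1\}$. For $\sigma\in\{-1,1\}^{D_j}$, put
\[
C_{j,\sigma}=\{\star_j\}\cup\{(j,i,\sigma_i):i\le D_j\},\qquad
f_{j,\sigma}(z)=\tfrac12\big(1-\gamma_j+\ind[z\notin C_{j,\sigma}]\big).
\]
Let $\F$ consist of these functions and the constant $f_0=1/2$.

\emph{The i.i.d.\ rate.} For $n\ge1$, let $A_n$ minimize the empirical risk over the finite class
\[
\F_n=\{f_0\}\cup\{f_{j,\sigma}:\gamma_j\ge n^{-a}\}.
\]
Every omitted function is at least $f_0-n^{-a}/2$ everywhere. Also, the expected empirical risk of the output is at most $\min_{f\in\F_n}Pf$. So it suffices to show that the true risk of the output exceeds its empirical risk by $O(n^{-a})$ in expectation.

Let $p$ and $\hat p$ be the true and empirical masses of the complement of $C_{j,\sigma}$. For $x>0$, put $H_j=2D_j+x$. By the multiplicative Chernoff bound, $p\le\hat p+\sqrt{2pH_j/n}$ except with probability $e^{-H_j}$. Since $\sum_j2^{D_j}e^{-H_j}\le e^{-x}$, with probability at least $1-e^{-x}$ we have, for all $j$ and $\sigma$,
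\[
p-\hat p\le\sqrt{2\hat pH_j/n}+2H_j/n .
\]
If the output is $f_{j,\sigma}$, comparison with $f_0$ gives $\hat p\le\gamma_j$. As $\gamma_j\ge n^{-a}$ and $a\le1/2$, we also have
\[
\gamma_jD_j/n\le2n^{-2a},\qquad D_j/n\le2n^{-a}.
\]
Hence the true risk of the output exceeds its empirical risk by at most a universal constant times $(1+x)n^{-a}$. If the output is $f_0$, the two risks are equal. Integrating over $x$ proves \eqref{eq:iid} and \eqref{eq:poly}.

\emph{The process.} Let $\psi=\Psi_a(T,V,b)/T$. Taking $n=k=1$ shows that $0<\psi\le3$. Choose $j$ so that $\gamma=\gamma_j\in(\psi/42,\psi/21]$, and set
\[
D=D_j,\qquad q=2\gamma,\qquad n=\lceil\gamma^{-1/a}\rceil,\qquad L=\lceil D/(2q)\rceil .
\]
Then $L\ge\gamma^{-1/a}/4\ge n/8$. Let $k$ be the least index in $\{1,\ldots,T\}$ with $b_k<4\gamma$, or let $k=T+1$ if there is none.

Divide time into consecutive cells of length $k$, and group the cells into epochs of $L$ cells. Each epoch has a sign vector $\sigma\in\{-1,1\}^D$. The process is constant on each cell, and different cells are independent. A cell has value $\star_j$ with probability $1-q$. Otherwise it has value $(j,i,\sigma_i)$, with $i$ uniform.

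Fix the sign vectors. The past and the future at lag $l$ share at most one cell, and share none if $l\ge k$. For the value $U$ of a cell,
\[
\beta(U;U)=1-\sum_u\P(U=u)^2\le1-(1-q)^2\le4\gamma .
\]
So $\beta_l\le4\gamma\le b_l$ for $l<k$, and $\beta_l=0$ for $l\ge k$.

\emph{The excess risk in one epoch.} Suppose the vector $\sigma$ of an epoch is uniformly random and independent of earlier epochs. Consider a time $t$ in this epoch, and let $u$ be the fraction of coordinates of $\sigma$ not yet observed. Then
\[
\E u\ge1-qL/D\ge\tfrac12-q/D\ge\tfrac14 .
\]
The optimal risk is $(1-\gamma)/2$. The function $f_0$, and every $f_{j',\sigma'}$ with $j'\ne j$, has excess risk at least $\gamma/2$. The function $f_{j,\sigma'}$ has excess risk $\gamma\,|\{i:\sigma_i'\ne\sigma_i\}|/D$. Given the past, the unobserved signs are uniform. Thus every choice has conditional expected excess risk at least $\gamma u/2$, and the expected excess risk at time $t$ is at least $\gamma/8$.

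\emph{The drift budget.} First suppose $nk\le T$. The definition of $\psi$ gives
\[
21\gamma\le\psi\le\gamma+4\gamma+nkV/T,
\]
so $V\ge16\gamma T/(nk)$. Draw independent uniform sign vectors for all epochs. Each change of epoch moves the marginal by at most $q$ in total variation. The total drift is therefore at most $qT/(Lk)\le16\gamma T/(nk)\le V$. Averaged over the signs, $R_T^\circ\ge\gamma T/8$.

If instead $nk>T$, use one uniform sign vector throughout, so that there is no drift. The first epoch contains $\min\{T,Lk\}\ge T/8$ of the rounds, and every term of $R_T^\circ$ is nonnegative. Averaged over the signs, $R_T^\circ\ge\gamma T/64$.

In either case, some fixed choice of signs gives $R_T^\circ\ge\gamma T/64\ge\psi T/2688$.
\end{proof}

\section{Improper Learners}\label{sec:improper}

Some problems can be learned only by going outside the class. Multiclass classification is an example \cite{ds}. In this section the learner may do so, while $\F$ still defines the benchmark and the discrepancy. For a class $\Hc$ of classifiers, $\F$ consists of the losses $(x,y)\mapsto\ind[h(x)\ne y]$ with $h\in\Hc$, and the learner may output any classifier. Theorem~\ref{thm:upper} then fails completely, even for product processes.

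\begin{theorem}\label{thm:improper}
There is a countable class $\Hc$ with an improper i.i.d.\ learner of excess risk $O(\sqrt{\log n/n})$, uniformly over distributions, for which the following holds. For every $T$ and every method, proper or improper, some product process has $V_T=0$, is labeled without error by a fixed $h\in\Hc$, and yields $R_T\ge T/8$.
\end{theorem}

The construction joins a mistake tree \cite{littlestone} to the private labels of \cite{dsbs}. Walking down the tree would ordinarily change the risks of the classifiers. We add examples that cancel these changes exactly while revealing little about the target.

\begin{proof}
There are two kinds of instances. The first are pairs $(M,v)$, where $v$ is a binary string of length less than $M$. The second are pairs $(M,B)$ with $B\subseteq\{0,1\}^M$. The labels are $0$, $1$, $*$, and a private label $\lambda_\theta$ for each nonempty binary string $\theta$. For $\theta\in\{0,1\}^M$, define
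\[
h_\theta(M,v)=\theta_{|v|+1}\ \text{ if $v$ is a prefix of $\theta$},\qquad h_\theta(M,B)=*\ \text{ if }\theta\notin B .
\]
On every other instance, $h_\theta$ predicts $\lambda_\theta$. Let $\Hc$ be the set of all $h_\theta$.

\emph{The i.i.d.\ learner.} For a string $u$, let $\tilde h_u$ predict $*$ on instances of the second kind. On $(M,v)$, let it predict $1$ if $v1$ is a prefix of $u$, and $0$ otherwise. From $n$ examples, form a list containing
\begin{itemize}
\item $\tilde h_\emptyset$;
\item $\tilde h_{v1}$ for each observed example $((M,v),1)$;
\item $h_\theta$ for each observed label $\lambda_\theta$.
\end{itemize}
The list has at most $n+1$ members.

Fix $\theta$. If $\lambda_\theta$ was observed, then $h_\theta$ is on the list. Otherwise consider $\tilde h_u$, where $u$ is the longest $v1$ among the observed examples $((M,v),1)$ that $h_\theta$ classifies correctly, or $u=\emptyset$ if there are none. Suppose a fresh example is classified correctly by $h_\theta$ but not by $\tilde h_u$. Then, among the $n+1$ examples, either it is the only one labeled $\lambda_\theta$, or it has the strictly longest string among those labeled $1$ and classified correctly by $h_\theta$. By exchangeability, each event has probability at most $1/(n+1)$.

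The best member of the list thus has expected excess risk at most $2/(n+1)$. Selecting from the list by empirical risk on $n$ further examples gives the claimed rate.

\emph{The process.} Let $M=2T$ and fix a target $\tau\in\{0,1\}^M$. For $t\le T$, let $K_t$ be the set of strings in $\{0,1\}^M$ that agree with $\tau$ in the first $t$ coordinates. Generate the $Z_t$ independently as follows. Draw $\xi_t$ uniformly from $\{0,1\}^M$. With probability $1/3$, let
\[
Z_t=\big((M,\tau_1\cdots\tau_{t-1}),\,\tau_t\big).
\]
With probability $2/3$, let $Z_t=((M,B_t),*)$, where
\[
B_t=\{\theta\in K_t:\langle\xi_t,\theta\rangle\ne\langle\xi_t,\tau\rangle\}
\]
and inner products are taken modulo $2$.

The classifier $h_\tau$ has risk $0$. If $\theta\in K_t\setminus\{\tau\}$, then $h_\theta$ errs only on the second kind of example, and has risk $\frac23\cdot\frac12=\frac13$. If $\theta\in\{0,1\}^M\setminus K_t$, it errs exactly on the first kind, and again has risk $\frac13$. If $|\theta|\ne M$, it has risk $1$. No risk depends on $t$, so $V_T=0$.

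\emph{The mistakes.} Draw $\tau$ uniformly. Before round $t$, reveal $\tau_1,\ldots,\tau_{t-1}$ and, for each $s<t$, the kind of $Z_s$, the vector $\xi_s$ and the bit $\langle\xi_s,\tau\rangle$. This determines all earlier examples, as well as the instance of the first kind for round $t$.

Given this information, $\tau_t$ is uniform unless some nonempty sum of $\xi_1,\ldots,\xi_{t-1}$ equals $(1,0,\ldots,0)$ on coordinates $t,\ldots,M$. That event has probability at most $2^{t-1}2^{-(M-t+1)}\le1/4$. So the method errs in round $t$ with probability at least $\frac13\cdot\frac34\cdot\frac12=\frac18$. Sum over $t$, and fix a $\tau$ attaining at least the average.
\end{proof}

\subsection{Total Variation Drift}

If drift is instead measured in total variation, resampling removes the factor $n$ for improper learners too. Now the mixing coefficients are averaged, rather than the learning rates. Put $\beta_0=1$ and $\bar\beta_k=\frac1k\sum_{i=0}^{k-1}\beta_i$.

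\begin{theorem}\label{thm:tv}
Suppose $A$ satisfies \eqref{eq:iid} but may output any measurable $[0,1]$-valued function. For $t>nk$, let $\hat f$ be the output of $A_n$ on $n$ points drawn uniformly with replacement from $Z_{t-nk},\ldots,Z_{t-1}$. Then
\[
\E[P_t\hat f]-\inf_{f\in\F}P_tf\le\eps_n+9\bar\beta_k+2\sum_{s=t-nk+1}^t\|P_s-P_{s-1}\| .
\]
\end{theorem}

\begin{proof}
Let $\bar P$ be the average marginal in the window. By \eqref{eq:iid} for the empirical distribution of the window, the expected average of $\hat f(Z_s)$ over the window is at most $\inf_{f\in\F}\bar Pf+\eps_n$.

Let $d_s$ be the distance from $s$ to the nearest drawn index. A union bound gives $\P(d_s=i)\le2/k$ for every $i$. Conditioning on the drawn indices and applying Lemma~\ref{lem:twosided}, we get
\[
\big|\E[\hat f(Z_s)]-\E[P_s\hat f]\big|\le3\,\E\beta_{d_s}\le3(2\bar\beta_k+\beta_k)\le9\bar\beta_k .
\]
Hence $\E[\bar P\hat f]\le\inf_{f\in\F}\bar Pf+\eps_n+9\bar\beta_k$. Replacing $\bar P$ by $P_t$ on both sides costs at most $2\|\bar P-P_t\|$.
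\end{proof}

If $\beta_k=O(k^{-r})$ with $r<1$, then $\bar\beta_k=O(k^{-r})$. In this range, improper learners obtain the same trade-off under total variation drift as in Theorem~\ref{thm:upper}.

\section{Discussion and Open Problems}

Theorem~\ref{thm:lower} concerns the worst class with a given i.i.d.\ rate, and particular classes can do better. For example, bounded VC subgraph classes retain the rate $n^{-1/2}$ under stationary mixing with $r>1$ \cite{ay}. Our lower bound shows that learnability alone gives no such immunity to dependence. By \eqref{eq:rates}, even with identical marginals, every polynomial mixing rate costs a polynomial factor for some problem with i.i.d.\ rate $n^{-1/2}$.

Lemma~\ref{lem:resample} also has a consequence for i.i.d.\ data, where $\bar e=0$. Its proof gives $g_{2n}\le G(2n)\le4n\bar\eps_n$. So the minimum empirical risk on $2n$ points underestimates the optimal risk by at most $2\bar\eps_n$ in expectation. The resampled learner is therefore an $\eps_n$-approximate empirical risk minimizer on every sample, on average over its own randomness, and its expected generalization gap is at most $8\bar\eps_n$. That learnability yields a generalizing approximate minimizer was proved in \cite{ssss}, with a polynomial loss in the rate. Under \eqref{eq:poly}, the version in expectation loses only a constant factor.

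The main question we leave open is the optimal exponent for $R_T$. By \eqref{eq:gap}, Theorem~\ref{thm:lower} applies to $R_T$ for product processes, and up to an additive $Tb_k$ for methods that leave a gap of $k$ steps. It does not apply to every method. A learner scored on the very next point can detect the runs in our construction and switch to the safe function while they last. We do not know how much dependence can be exploited in this way for a general problem. It also remains open whether improper learners can achieve the bound of Theorem~\ref{thm:tv} with $\beta_k$ in place of $\bar\beta_k$, and which multiclass problems are learnable under discrepancy drift.

\appendix

\section{Proof of Lemma~\ref{lem:hedge}}\label{app}

Put $\eta_t=1/\sqrt t$ and $\Phi_t(\eta)=-\eta^{-1}\ln\sum_jp_je^{-\eta L_{t,j}}$. Then $\Phi_0=0$, and each $\Phi_t$ is nonincreasing in $\eta$ by the power mean inequality. Hoeffding's lemma gives
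\[
\sum_jw_{t,j}\ell_{t,j}\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_t/8 .
\]
For $t\ge2$ we have $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$. Summing over $t$ therefore bounds the total loss by $\Phi_T(\eta_T)+\sqrt T/4$. Finally, $\Phi_T(\eta_T)\le L_{T,i}+\sqrt T\ln(1/p_i)$. \qed

\begin{thebibliography}{99}

\bibitem{ad} A.~Agarwal and J.~C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem{ay} M.~A. Arcones and B.~Yu. Central limit theorems for empirical and $U$-processes of stationary mixing sequences. \emph{Journal of Theoretical Probability}, 7, 1994.

\bibitem{bl} R.~D. Barve and P.~M. Long. On the complexity of learning from drifting distributions. \emph{Information and Computation}, 138, 1997.

\bibitem{bgz} P.~J. Bickel, F.~G\"otze, and W.~R. van Zwet. Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statistica Sinica}, 7, 1997.

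\bibitem{bn} T.~Brock and T.~Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{dsbs} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{ds} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem{dm} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.

\bibitem{dmr} P.~Doukhan, P.~Massart, and E.~Rio. Invariance principles for absolutely regular empirical processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 31, 1995.

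\bibitem{hy} S.~Hanneke and L.~Yang. Statistical learning under nonstationary mixing processes. In \emph{AISTATS}, 2019. arXiv:1512.08064.

\bibitem{kv} R.~L. Karandikar and M.~Vidyasagar. Rates of uniform convergence of empirical means with mixing processes. \emph{Statistics \& Probability Letters}, 58, 2002.

\bibitem{km} V.~Kuznetsov and M.~Mohri. Generalization bounds for non-stationary mixing processes. \emph{Machine Learning}, 106, 2017.

\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{mu} A.~Mazzetto and E.~Upfal. An adaptive algorithm for learning with unknown distribution drift. In \emph{NeurIPS}, 2023.

\bibitem{mm} M.~Mohri and A.~Mu\~noz Medina. New analysis and algorithm for learning with drifting distributions. In \emph{ALT}, 2012.

\bibitem{mr} M.~Mohri and A.~Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. \emph{Journal of Machine Learning Research}, 11, 2010.

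\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{vapnik} V.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22, 1994.

\end{thebibliography}

\end{document}
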